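\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\IP}{IP}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Short Proof of the Celaya et al.\ Proximity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $x^*$ be an optimal vertex of $\max\{c^\top x: Ax\le b\}$, where $A$ and $b$ are integral and there are $n\ge2$ variables. Celaya, Kuhlmann, Paat, and Weismantel showed that if the integer program is feasible, then one of its optimal solutions $z^*$ satisfies $\|x^*-z^*\|_\infty<\frac n2\Delta$, where $\Delta$ is the largest absolute minor of $A$ of order $n-1$. We give a short proof whose only tool beyond basic linear programming is Minkowski's convex body theorem. It needs no walk over the faces of a spindle, no Hermite normal form, and no Mahler inequality. With one more classical fact, the argument also gives the later bound $\frac{4n+2}{9}\Delta$ of the same authors.
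\end{abstract}

\section{Introduction.}

Let $A\in\Z^{m\times n}$ have rank $n$. For $b\in\Q^m$ and $c\in\Q^n$, write
\begin{align*}
\cP(A,b)&:=\{x\in\R^n: Ax\le b\},\\
\LP(A,b,c)&:=\max\{c^\top x: x\in\cP(A,b)\},\\
\IP(A,b,c)&:=\max\{c^\top x: x\in\cP(A,b)\cap\Z^n\}.
\end{align*}
A \emph{proximity} bound limits the distance from an optimal vertex of the linear program to the optimal solutions of the integer program. The classical bound of Cook, Gerards, Schrijver, and Tardos is expressed through $\Delta_k(A)$, the maximum absolute value of a $k\times k$ minor of $A$. We quote it in the form recorded in~\cite{CKPW1,CKPW2}.

\begin{theorem}[Cook et al.~\cite{CGST}]\label{thm:cook}
If $x^*$ is an optimal vertex of $\LP(A,b,c)$ and $\IP(A,b,c)$ is feasible, then some optimal solution $z^*$ of the latter satisfies $\|x^*-z^*\|_\infty\le n\cdot\Delta_{n-1}(A)$.
\end{theorem}

For fractional $b$, an example of Lov\'asz shows that the factor $n$ cannot be lowered~\cite[Section~17.2]{Sch}. For integral $b$, Paat, Weismantel, and Weltge~\cite{PWW} conjecture a bound in terms of the minors alone. The first general improvement for integral $b$ is the main theorem of Celaya, Kuhlmann, Paat, and Weismantel~\cite{CKPW1}, which we reprove here.

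\begin{theorem}[Theorem 2 in~\cite{CKPW1}]\label{thm:main}
Suppose $n\ge2$, $b\in\Z^m$, and $c\in\Q^n$. If $x^*$ is an optimal vertex of $\LP(A,b,c)$ and $\IP(A,b,c)$ is feasible, then some optimal solution $z^*$ of the latter satisfies
\[
\|x^*-z^*\|_\infty<\frac n2\cdot\Delta_{n-1}(A).
\]
\end{theorem}

The same authors later lowered $n/2$ to $(4n+2)/9$ by adding a sharper planar estimate to their proof~\cite{CKPW2}. Recent work on proximity~\cite{AAJO,KX} still quotes this as the general bound, and we know of no proof of Theorem~\ref{thm:main} besides those in~\cite{CKPW1,CKPW2}.

We keep the plan of~\cite{CKPW1}, which is to settle dimensions $2$ and $3$ by applying Minkowski's theorem to a cylinder and then lift to higher dimensions. The proof becomes simpler in three places.
\begin{enumerate}
\item The lifting in~\cite{CKPW1} pivots through the bases of a spindle to find faces of prescribed \emph{dimension}, builds a path over such faces, and sums the distances traveled. We prescribe the \emph{distance} instead, and take any vertex of the resulting slice. One dimension count then gives the induction step; see Section~\ref{sec:lift}.
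\item In~\cite{CKPW1}, each low dimensional piece is converted into a new integer program through the Hermite normal form, and gcd-normalized minors are tracked along the way. We apply Minkowski's theorem once, in $\Z^n$ itself, and integrality forces the resulting point into the right subspace; see Section~\ref{sec:low}.
\item Polarity and Mahler's inequality are replaced by adding the areas of four triangles; see Lemma~\ref{lem:area}.
\end{enumerate}
Section~\ref{sec:sharp}, which is not needed for Theorem~\ref{thm:main}, recovers the factor $(4n+2)/9$.

\subsection{Preliminaries and notation.}

Throughout, $n\ge2$ and $\Delta:=\Delta_{n-1}(A)\ge1$. The rows of $A$ are $a_1^\top,\dots,a_m^\top$, and $A_I$ consists of the rows indexed by $I$. Inequalities, absolute values, and ceilings of vectors are taken componentwise. \emph{Minkowski's theorem} states that a bounded convex set $K=-K\subseteq\R^n$ of volume greater than $2^n$ contains a nonzero integer point; see~\cite{Gru}.

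To each $x\in\R^n$ we attach the subspace cut out by the rows that vanish at $x$:
\[
\cL(x):=\{u\in\R^n:\ a_i^\top u=0\text{ for all $i$ with }a_i^\top x=0\}.
\]
We will prove the following rounding statement by induction on $k$.

\begin{theorem}\label{thm:round}
Let $k\in\{2,\dots,n\}$, and let $x\in\R^n$ satisfy
\[
Ax\ge\zero,\qquad \dim\cL(x)\le k,\qquad x_n\ge\frac k2\,\Delta.
\]
Then there is a nonzero $z\in\Z^n$ with $\zero\le Az\le\lceil Ax\rceil$.
\end{theorem}

The case $k=n$ gives Theorem~\ref{thm:main} by the exchange argument of~\cite{CGST}. The tie-breaking rule below also appears in~\cite[Section~2]{KX}.

\begin{proof}[of Theorem~\ref{thm:main}]
Let $T$ index the constraints that are tight at $x^*$. Then $A_T$ has rank $n$, and by duality $c^\top$ is a nonnegative combination of the rows of $A_T$. The integer program is feasible and bounded with $c$ rational, so it has optimal solutions. Among them choose $z^*$ to maximize $\one^\top A_Tz^*$, which is an integer not exceeding $\one^\top b_T$.

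Set $x:=x^*-z^*$ and suppose $\|x\|_\infty\ge n\Delta/2$. After permuting and negating variables, we may assume $x_n\ge n\Delta/2$. Apply Theorem~\ref{thm:round} with $k=n$ to the matrix obtained from $A$ by negating the rows with $a_i^\top x<0$. None of these operations changes $\Delta$. We get a nonzero $z\in\Z^n$ such that
\[
0\le a_i^\top z\le\lceil a_i^\top x\rceil\quad\text{if }a_i^\top x\ge0,
\qquad\qquad a_i^\top z\le0\quad\text{if }a_i^\top x<0.
\]
In the first case $a_i^\top(z^*+z)\le\lceil a_i^\top x^*\rceil\le b_i$, because $b_i$ is an integer. In the second case $a_i^\top(z^*+z)\le a_i^\top z^*\le b_i$. So $z^*+z$ is feasible.

Every $i\in T$ falls under the first case, so $A_Tz\ge\zero$. Also $A_Tz\ne\zero$, since $A_T$ has rank $n$. Hence $c^\top z\ge0$ and $\one^\top A_Tz>0$, contradicting the choice of $z^*$.\qed
\end{proof}

\section{Rounding in dimensions 2 and 3.}\label{sec:low}

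The base cases of Theorem~\ref{thm:round} need one volume estimate.

\begin{lemma}\label{lem:area}
Let $k\in\{2,3\}$. Let $M$ be a real matrix with $k-1$ columns whose rows include the standard unit vectors and whose minors of order $k-1$ lie in $[-1,1]$. Then $\cQ:=\{v\in\R^{k-1}:|Mv|\le\one\}$ has volume at least $2^k/k$.
\end{lemma}

\begin{proof}
If $k=2$, then $\cQ=[-1,1]$. Let $k=3$. Pairing a row with the two unit rows shows that all entries of $M$ lie in $[-1,1]$. Choose a row $(p,q)$ that maximizes $\sigma:=|p|+|q|$. Negating a column only reflects $\cQ$, so we may assume $p,q\ge0$. Then $\cQ$ contains
\[
(1,0),\quad(1/\sigma,1/\sigma),\quad(0,1),\quad(-q,p),\quad(-1,0).
\]
For the second point this follows from the choice of $\sigma$, for the fourth from the bound on the minors, and for the others from the bound on the entries.

These points are in counterclockwise order in the upper half-plane. Consecutive ones form with the origin four non-overlapping triangles, of areas $\frac1{2\sigma},\frac1{2\sigma},\frac q2,\frac p2$. Since $\cQ=-\cQ$, we get $\vol\cQ\ge 2/\sigma+\sigma\ge2\sqrt2>8/3$.\qed
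\end{proof}

\begin{proof}[of Theorem~\ref{thm:round} when $k\le3$]
Let $A'$ consist of the first $n-1$ columns of $A$; it has rank $n-1$. As $\dim\cL(x)\le k$, there is a set $I$ of $n-k$ linearly independent rows with $A_Ix=\zero$. Since $x_n\ne0$, the last column of $A_I$ is a combination of the others, so the rows of $A'_I$ are independent as well.

Form a square matrix $B$ by placing $k-1$ rows of $A'$ on top of $A'_I$, chosen to maximize $|\det B|$. Then $0<|\det B|\le\Delta$. Let $M$ consist of the first $k-1$ columns of $A'B^{-1}$. For any set $J$ of $k-1$ rows,
\[
\begin{pmatrix}A'_J\\A'_I\end{pmatrix}B^{-1}
=\begin{pmatrix}M_J&*\\0&\mathrm{Id}\end{pmatrix}.
\]
Thus $|\det M_J|\le1$, and $M_J$ is the identity for the rows $J$ used in $B$. So Lemma~\ref{lem:area} applies to $M$.

Write each $z\in\R^n$ as $z=\lambda x+(w,0)$, where $\lambda=z_n/x_n$ and $w\in\R^{n-1}$. The conditions
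\[
Bw\in(\operatorname{int}\cQ)\times(-1,1)^{n-k},\qquad |z_n|<\lfloor x_n\rfloor+1
\]
define a bounded convex set $K=-K$. The map $z\mapsto(w,z_n)$ is a shear, so it preserves volume, and
\begin{equation}\label{eq:vol}
\vol K>\frac{\vol\cQ\cdot2^{n-k}\cdot2x_n}{\Delta}\ge2^n.
\end{equation}
By Minkowski's theorem, $K$ contains a nonzero $z\in\Z^n$. Replacing $z$ by $-z$ if necessary, we have $0\le z_n\le\lfloor x_n\rfloor$, so $\lambda\in[0,1]$.

The last $n-k$ entries of $Bw$ form the vector $A'_Iw=A_Iz$. They are integers in $(-1,1)$, so they vanish. Hence $Bw=(v,\zero)$ with $v\in\operatorname{int}\cQ$, and
\[
|Az-\lambda Ax|=|A'w|=|Mv|<\one.
\]
Since $\zero\le\lambda Ax\le Ax$, this gives $-\one<Az<Ax+\one$. As $Az$ is integral, we conclude that $\zero\le Az\le\lceil Ax\rceil$.\qed
\end{proof}

\begin{remark}
The cylinder along $x$, the final rounding, the normalization by a largest minor, and the observation that rotated rows lie in $\cQ$ come from~\cite[Section~2]{CKPW1}, where the bound $2\sqrt2$ is deduced from Mahler's inequality. Estimating sector by sector and applying the inequality of arithmetic and geometric means is a known device for planar volume products, attributed in~\cite{BMMR} to Saint Raymond.
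\end{remark}

\section{Lifting by splitting a vector.}\label{sec:lift}

For the induction step we split $x$ into two vectors, at any prescribed value of the last coordinate.

\begin{lemma}\label{lem:split}
Let $Ax\ge\zero$ and $0<t<x_n$. Then $x=y+y'$, where $Ay\ge\zero$, $Ay'\ge\zero$, $y_n=t$, and
\[
\dim\cL(y)+\dim\cL(y')\le\dim\cL(x)+1.
\]
\end{lemma}

\begin{proof}
The polyhedron $\{y\in\R^n:\zero\le Ay\le Ax,\ y_n=t\}$ contains $(t/x_n)\,x$, and it is bounded because $A$ has rank $n$. Let $y$ be any vertex and set $y':=x-y$.

The rows that are tight at this vertex are those that vanish at $y$ or at $y'$. Together with the one equation $y_n=t$ they have rank $n$, so $\dim(\cL(y)\cap\cL(y'))\le1$. A row that vanishes at $x$ vanishes at both $y$ and $y'$, so $\cL(y)+\cL(y')\subseteq\cL(x)$. Adding the dimensions of the intersection and the sum gives the claim.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:round} when $k\ge4$]
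Apply Lemma~\ref{lem:split} with $t=\Delta$. Then $y_n=\Delta$ and $y'_n\ge\frac{k-2}{2}\Delta$. The two dimensions sum to at most $k+1$, so
\[
\dim\cL(y)\le2\qquad\text{or}\qquad\dim\cL(y')\le k-2.
\]
By induction, the theorem applies to $y$ with parameter $2$ or to $y'$ with parameter $k-2$. The resulting vector $z$ also works for $x$, because $Ay\le Ax$ and $Ay'\le Ax$.\qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The polytope in Lemma~\ref{lem:split} is a slice of the spindle used in~\cite{CKPW1}. Counting tight constraints at a vertex is the standard argument behind the Shapley--Folkman lemma. See~\cite{AFS,DF} for related ways of writing a point of a polytope as an average of points in low dimensional faces.
\end{remark}

\section{The sharper constant.}\label{sec:sharp}

The improvement in~\cite{CKPW2} rests on the fact that the polygon $\cQ$ has area at least $3$. This is proved in the appendix of that paper, and it also follows from~\cite[Corollary~5.2]{BK}. We include a proof, which is the planar case of the argument of Akopyan and Karasev presented in~\cite[Section~7]{BK}. It uses \emph{Go\l\k{a}b's theorem}: the unit circle of any norm on $\R^2$ has length at least $6$ in that norm; see~\cite{AT}.

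\begin{lemma}[Lemma 4 in~\cite{CKPW2}]\label{lem:three}
If $k=3$ in Lemma~\ref{lem:area}, then $\vol\cQ\ge3$.
\end{lemma}

\begin{proof}
The polygon $\cQ$ is the unit ball of the norm $v\mapsto\|Mv\|_\infty$. Take an edge running counterclockwise from $u$ to $u+d$. The function $v\mapsto\det(v,d)$ attains its maximum over $\cQ$ on this edge. For every row $(p,q)$ of $M$ we have $\pm(-q,p)\in\cQ$, so $\det(u,d)\ge|pd_1+qd_2|$. Thus $\det(u,d)\ge\|Md\|_\infty$. Summed over all edges, the left side is $2\vol\cQ$ and the right side is at least $6$.\qed
\end{proof}

\begin{theorem}[Theorem 2 in~\cite{CKPW2}]
Theorem~\ref{thm:main} holds with $(4n+2)/9$ in place of $n/2$.
\end{theorem}

\begin{proof}
Set $f(2):=1$ and $f(3):=4/3$. For $k\ge4$ set $f(k):=f(j)+f(k-j)$, where $j=2$ if $k=4$ and $j=3$ otherwise. Induction gives $f(k)\le(4k+2)/9$.

We claim that Theorem~\ref{thm:round} holds under the hypothesis $x_n\ge f(k)\Delta$. For $k=2$ nothing changes. For $k=3$, Lemma~\ref{lem:three} shows that~\eqref{eq:vol} remains valid. For $k\ge4$, apply Lemma~\ref{lem:split} with $t=f(j)\Delta$. Then $\dim\cL(y)\le j$ or $\dim\cL(y')\le k-j$, and induction applies as before. The proof of Theorem~\ref{thm:main} now gives $\|x^*-z^*\|_\infty<f(n)\Delta$.\qed
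\end{proof}

\end{document}
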